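# Best of Both Worlds in Online Submodular Minimization: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the best-of-both-worlds regret bounds of Ito (2022) for online submodular minimization, under both full-information and bandit feedback. We keep two accounts for each element and pay the regret out of them, so that it never exceeds the amount deposited. Multiplying the two balances gives one inequality that controls the deposits in both settings. No regularizer, Bregman divergence or learning-rate schedule is needed. We recover all six adversarial, stochastic and corruption-dependent bounds. The bandit algorithm also dispenses with knowledge of the horizon and saves a factor of $(\log T)^{1/3}$ in the adversarial model.

## 1. Introduction

This paper concerns *online submodular minimization*. In each of $T$ rounds, a player picks a set $X_t\subseteq[n]$ and pays $f_t(X_t)$, where $f_t:2^{[n]}\to[0,1]$ is submodular. The player's regret is

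$$R_T=\max_{X\subseteq[n]}\mathbf E\Big[\sum_{t=1}^T\big(f_t(X_t)-f_t(X)\big)\Big].$$

After the round, the player sees all of $f_t$ in the *full-information setting*, and only the cost paid in the *bandit-feedback setting*.

**Previous studies** Hazan & Kale (2012) obtained worst-case regret $O(\sqrt{nT})$ and $O(nT^{2/3})$ in the two settings. The main result of Ito (2022, Theorems 4.3 and 4.7) gives, for each setting, one efficient algorithm that meets all three bounds in the corresponding column of Table 1. The algorithm is not told the model, the gap $\Delta$ or the corruption level $C$. Guarantees of this kind are called *best-of-both-worlds* (BOBW).

*Table 1. The bounds of Ito (2022), up to absolute constants. Our bandit algorithm removes the bracketed factor.*

| Model | Full information | Bandit feedback |
|---|---|---|
| Adversarial | $\sqrt{nT}$ | $nT^{2/3}\,[(\log T)^{1/3}]$ |
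| Stochastic | $\frac n\Delta$ | $\frac{n^3\log T}{\Delta^2}$ |
| Corrupted | $\frac n\Delta+\sqrt{\frac{Cn}\Delta}$ | $\frac{n^3\log T}{\Delta^2}+\big(\frac{C^2n^3\log T}{\Delta^2}\big)^{1/3}$ |

**Motivations** Ito's proof starts from the general regret inequality for follow-the-regularized-leader (FTRL) with changing regularizers. The full-information case then needs a Bregman-divergence estimate for the entropy and an induction on recursively defined learning rates. The bandit case needs a second estimate for the log-barrier, a comparator moved off the boundary, and coupled learning and exploration rates. We ask whether these steps can be avoided.

**Contributions** We replace all of them by a bookkeeping argument based on $(1-z)(1+z)=1-z^2$ (Lemma 4.3). With full information, a telescoping sum then bounds the regret. With bandit feedback, the regret is at most $8n^3$ plus nine times the expected number of exploration rounds, and we only have to count those rounds. From the earlier proof we retain the linearization of $f_t$ and the self-bounding step, and we prove both.

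The shortest proofs use new update rules, which have the same running time as Ito's. The accounts also give the bounds for Ito's own algorithms (Section 4.4).

## 2. Related Work

The closest work is Ito (2022), and we know of no later simplification of its proof. The linearization goes back to Edmonds (1970) and Lovász (1983). Hazan & Kale (2012) used it online, together with an $\ell_1$ bound on subgradients and exploration along a chain of sets. Recent studies consider random-order inputs (Sakaue & Yoshida, 2026) and dynamic regret (Farzin et al., 2026).

The self-bounding technique comes from Gaillard et al. (2014), Wei & Luo (2018) and Zimmert & Seldin (2021). For other problems with $T^{2/3}$ regret, BOBW bounds with no $\log T$ in the adversarial case follow from the layered reductions of Dann et al. (2023), or from Tsallis-entropy FTRL with the learning rate of Tsuchiya & Ito (2024). Variance bounds such as (7) below are known for exponential weights (Cesa-Bianchi et al., 2007; De Rooij et al., 2014). Our factors $1\pm z$ resemble the Prod update of Cesa-Bianchi et al. (2007), which Zimmert & Marinov (2024) adapted to BOBW bandits. Query probabilities that adapt to the learner's uncertainty appear in selective sampling (Castro et al., 2023).

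The idea of preserving a product of two reserves is borrowed from log-utility and constant-product market makers (Chen & Pennock, 2007; Frongillo et al., 2024). Chen & Vaughan (2010) related market makers to no-regret learning, and Abernethy et al. (2014) studied markets whose liquidity grows. What we add is the two deposit rules and their analysis.

## 3. Problem Setting

Let $n\ge1$ and $T\ge2$, and let $\mathcal H_t$ be the player's history before round $t$. The player's random choices in round $t$ use fresh randomness.

**Adversarial model** The function $f_t$ may depend arbitrarily on the past.

**Stochastic model** The functions $f_t$ are i.i.d. with mean $\bar f$. This mean has a unique minimizer $X^*$, and the gap is $\Delta=\min_{X\ne X^*}(\bar f(X)-\bar f(X^*))\in(0,1]$.

**Stochastic model with adversarial corruptions** Functions $f'_t$ are drawn as in the stochastic model. Before $X_t$ is chosen, an adversary replaces $f'_t$ by $f_t$. The corruption level is

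$$C=\sum_{t=1}^T\mathbf E\max_X\big|\mathbf E[f_t(X)-f'_t(X)\mid\mathcal H_t]\big|.$$

The stochastic model is a special case with $C=0$. Replacing $f_t$ by $f'_t$ changes the expected total cost of the player, and that of $X^*$, by at most $C$ each. Therefore

$$R_T\ge\Delta\sum_{t=1}^T\Pr[X_t\ne X^*]-2C.\tag{1}$$

This is the only property of the last two models that we use. Ito writes $C$ without conditioning and takes $f_t,f'_t$ to be independent of $X_t$ (his Appendix A.3). Inequality (1) holds under that convention too.

## 4. Proposed Algorithms

### 4.1. Preliminary

**Linearization** Given $x\in(0,1)^n$, list the elements in nonincreasing order of $x_i$, breaking ties by index. Let $P_i$ be the set of elements listed before $i$. For a submodular $f:2^{[n]}\to[0,1]$ and a uniform $u\in[0,1]$, put

$$g_i=f(P_i\cup\{i\})-f(P_i)\in[-1,1],\qquad Y=\{i:x_i\ge u\}.$$

**Lemma 4.1.** *We have $\|g\|_1\le2$. For every $X\subseteq[n]$,*

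$$\mathbf E f(Y)-f(X)\le\sum_i g_i\big(x_i-\mathbf 1[i\in X]\big),\qquad \Pr[Y\ne X]\ge\max_i x_i(1-x_i).$$

Every algorithm in this paper computes a point $x_t$ from $\mathcal H_t$. Together with $f_t$, it defines $P_{ti}$, $g_t$ and $Y_t$ as above. With conditional probability at most $1/2$, and independently of the threshold $u$, the algorithm *explores*. Otherwise it plays $Y_t$. Write

$$w_{ti}=x_{ti}(1-x_{ti}),\qquad Q=\mathbf E\sum_{t=1}^T\max_i w_{ti}\le\frac T4 .$$

**Lemma 4.2 (self-bounding).** *Suppose that (1) holds and that $R_T\le A+BQ^\alpha$, where $A,B\ge0$ and $\alpha\in\{1/2,2/3\}$. Then*

$$R_T=O\Big(A+(B/\Delta^{\alpha})^{1/(1-\alpha)}+B(C/\Delta)^\alpha\Big).$$

These two lemmas are standard. Their proofs take a few lines each and appear in Appendices A.1 and A.2.

**Two accounts** Fix an element $i$ and drop its index. Let $\ell_t$ be an estimate with $\mathbf E[\ell_t\mid\mathcal H_t,f_t]=g_t$. We keep two accounts, which open with equal balances $a_1=b_1$. The first pays the regret against $0$, the second pays the regret against $1$, and both receive a deposit $d_t$:

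$$a_{t+1}=a_t-\ell_tx_t+d_t,\qquad b_{t+1}=b_t-\ell_t(x_t-1)+d_t.\tag{2}$$

If the final balances are nonnegative, summing (2) gives $\sum_t\ell_t(x_t-y)\le a_1+\sum_td_t$ for both $y\in\{0,1\}$. An exploration round costs at most $1$ more than playing $Y_t$. Lemma 4.1 therefore yields

$$R_T\le\sum_{i=1}^n\Big(a_{1i}+\mathbf E\sum_{t=1}^Td_{ti}\Big)+\mathbf E[\text{number of exploration rounds}].\tag{3}$$

It remains to keep the balances positive with small deposits. We choose

$$x_t=a_t/s_t,\qquad\text{where } s_t=a_t+b_t.\tag{4}$$

With $z_t=\ell_t/s_t$, the update (2) becomes

$$a_{t+1}=a_t(1-z_t)+d_t,\qquad b_{t+1}=b_t(1+z_t)+d_t.\tag{5}$$

Let $m_t=\sqrt{a_tb_t}$, so that $s_t\ge2m_t$ and $w_t=m_t^2/s_t^2$.

**Lemma 4.3.** *Suppose that $a_t,b_t>0$, $|z_t|\le1/2$ and $d_t\ge4w_t\ell_t^2/s_t$. Then both new balances exceed $d_t$, and*

$$m_{t+1}^2\ge m_t^2+d_ts_t/4,\qquad m_{t+1}\ge m_t+d_t/4.\tag{6}$$

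*Proof.* Both factors $1\pm z_t$ are at least $1/2$, which gives the first claim. Multiplying the two equations in (5) gives

$$m_{t+1}^2\ \ge\ m_t^2-w_t\ell_t^2+\frac{d_ts_t}2+d_t^2\ \ge\ m_t^2+\frac{d_ts_t}4+d_t^2\ \ge\ \Big(m_t+\frac{d_t}4\Big)^2.\qquad\square$$

### 4.2. Algorithm for the full-information setting

Here we make the smallest deposit that Lemma 4.3 allows.

> **Algorithm F.** Open every account with balance $1$. In round $t$:
> 1. Compute $x_t$ by (4) and play $Y_t$.
> 2. For each $i$, apply (2) with $\ell_{ti}=g_{ti}$ and $d_{ti}=4w_{ti}g_{ti}^2/s_{ti}$.

A round takes $O(n\log n)$ operations and $n+1$ evaluations of $f_t$.

**Theorem 4.4.** *Algorithm F satisfies*

$$R_T=\begin{cases}O(\sqrt{nT})&\text{(adversarial)},\\ O(n/\Delta)&\text{(stochastic)},\\ O\big(n/\Delta+\sqrt{Cn/\Delta}\big)&\text{(corrupted)}.\end{cases}$$

All three bounds come from the following one.

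**Proposition 4.5.** *Algorithm F satisfies $R_T\le n+6\sqrt{nQ}$.*

*Proof.* Fix an element and let $D_t=d_1+\dots+d_t$. Lemma 4.3 applies in every round, because inductively $s_t\ge2m_t\ge2\ge2|g_t|$. By (6) and $d_t\le1/2$, we have $s_t\ge2+D_{t-1}/2\ge D_t/2$. Hence

$$D_T^2\le2\sum_td_tD_t\le4\sum_td_ts_t=16\sum_tw_tg_t^2.\tag{7}$$

Lemma 4.1 gives $\sum_ig_{ti}^2\le\|g_t\|_1\le2$. By (3) and the Cauchy–Schwarz inequality,

$$R_T\le n+4\Big(n\,\mathbf E\sum_{t,i}w_{ti}g_{ti}^2\Big)^{1/2}\le n+4\sqrt{2nQ}.\qquad\square$$

*Proof of Theorem 4.4.* If $T\le n$, then $R_T\le T\le\sqrt{nT}$. Otherwise Proposition 4.5 gives $R_T\le4\sqrt{nT}$. For the other two bounds, apply Lemma 4.2 with $A=n$, $B=6\sqrt n$ and $\alpha=1/2$. $\square$

### 4.3. Algorithm for the bandit-feedback setting

An exploration round now *probes* a single element. Only that element's accounts change, and the deposit is a constant.

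> **Algorithm B.** Open every account with balance $8n^2$. In round $t$:
> 1. Compute $x_t$ by (4), and set $p_{ti}=\sqrt{w_{ti}/s_{ti}}$.
> 2. Select at most one element to probe, choosing $i$ with probability $p_{ti}$. If none is selected, play $Y_t$.
> 3. If $i$ is selected, draw a uniform sign $\xi$. Play $P_{ti}\cup\{i\}$ if $\xi=1$, and $P_{ti}$ if $\xi=-1$. Apply (2) with $\ell_{ti}=\xi\,(2f_t(X_t)-1)/p_{ti}$ and $d_{ti}=8$.
> 4. For every unselected element $j$, set $\ell_{tj}=d_{tj}=0$.

Averaging over the selection and the sign shows that $\mathbf E[\ell_{ti}\mid\mathcal H_t,f_t]=g_{ti}$. We check below that $\sum_ip_{ti}\le1/8$. A round takes $O(n\log n)$ operations and one evaluation of $f_t$, and $T$ is not an input.

**Theorem 4.6.** *Algorithm B satisfies*

$$R_T=\begin{cases}O(nT^{2/3})&\text{(adversarial)},\\ O\big(\frac{n^3\log T}{\Delta^2}\big)&\text{(stochastic)},\\ O\Big(\frac{n^3\log T}{\Delta^2}+\big(\frac{C^2n^3\log T}{\Delta^2}\big)^{1/3}\Big)&\text{(corrupted)}.\end{cases}$$

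Again a single estimate suffices.

**Proposition 4.7.** *Algorithm B is well defined and satisfies*

$$R_T\le8n^3+9n\min\big\{T^{2/3},\,(2Q^2\log T)^{1/3}\big\}.$$

*Proof.* Fix an element. Let $k_t$ count its probes before round $t$, and put $h_t=1/a_t+1/b_t=1/(w_ts_t)$.

Suppose that $a_t,b_t\ge8$, as holds initially. At a probe, $|\ell_t|\le1/p_t$ gives $w_t\ell_t^2\le s_t$ and $z_t^2\le h_t\le1/4$. So Lemma 4.3 applies and the balances stay at least $8$. By (6), each probe has two effects:

$$m_{t+1}\ge m_t+2,\qquad a_{t+1}b_{t+1}\ge a_tb_t(1+2h_t)\ge a_tb_t\,e^{h_t}.\tag{8}$$

The first effect gives $s_t\ge16n^2+4k_t$, and so

$$p_t\le\frac1{4\sqrt{4n^2+k_t}}\le\frac1{8n}.\tag{9}$$

Thus the algorithm is well defined. In (3), each probe contributes $8$ as a deposit and $1$ as an exploration round. It therefore suffices to bound $\mathbf Ek_{T+1}$ by each term of the minimum.

*First term.* A probe raises $k_t^{3/2}$ by at most $\frac32\sqrt{k_t+1}$. By (9), the expected increase per round is at most $1$. Jensen's inequality gives $\mathbf Ek_{T+1}\le T^{2/3}$.

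*Second term.* By (2), each balance grows by at most $1+8p_t\le2$ per round in conditional expectation. Its expected final value is thus at most $a_1+2T\le a_1T$. The second effect in (8) and Jensen's inequality give

$$\mathbf E\sum_tp_th_t\le\mathbf E\log\frac{a_{T+1}}{a_1}+\mathbf E\log\frac{b_{T+1}}{b_1}\le2\log T.$$

Since $p_t^2=w_t^2h_t$, we have $p_t=w_t^{2/3}(p_th_t)^{1/3}$. Hölder's inequality now gives

$$\mathbf Ek_{T+1}=\mathbf E\sum_tp_t\le Q^{2/3}(2\log T)^{1/3}.\qquad\square$$

*Proof of Theorem 4.6.* If $T\le n^3$, then $R_T\le T\le nT^{2/3}$. Otherwise Proposition 4.7 gives $R_T\le17nT^{2/3}$. For the other two bounds, apply Lemma 4.2 with $A=8n^3$, $B=9n(2\log T)^{1/3}$ and $\alpha=2/3$. $\square$

### 4.4. The original algorithms

Every guarantee in Table 1 is now proved. For readers interested in Ito's particular update rules, Appendix A.3 derives the following from (3) by writing down suitable accounts. Nothing above depends on it.

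**Theorem 4.8.** *Algorithms 1 and 2 of Ito (2022), with the two corrections below, satisfy the respective bounds of Table 1, bracketed factor included.*

First, the subgradient is taken to be $g_t$. The increasing order in Ito's equations (5)–(7) does not match the extension defined in his equation (4). Second, we start the bandit learning rate at $16n^2$. The printed value $2n$ makes the first exploration probability $\sqrt{n/8}$, which exceeds $1$ for $n>8$.

## 5. Conclusions and Open Questions

Both BOBW theorems follow from paying regret out of two accounts and tracking their product. The gaps between these upper bounds and the lower bounds of Ito (2022, Section 5) are not addressed here. Algorithm B discards the feedback from all rounds without a probe. It would be interesting to know whether an equally simple rule can use that feedback to improve $1/\Delta^2$ to $1/\Delta$.

## A. Omitted Proofs

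### A.1. Proof of Lemma 4.1

Write $g(X)=\sum_{i\in X}g_i$. Submodularity gives $g_i\le f((P_i\cap X)\cup\{i\})-f(P_i\cap X)$. The sum over $i\in X$ telescopes to $g(X)\le f(X)-f(\emptyset)$. Equality holds for initial segments of the list, including $Y$ and $[n]$. Since $\mathbf Eg(Y)=\sum_ig_ix_i$, the bound on $\mathbf Ef(Y)-f(X)$ follows.

For $S=\{i:g_i>0\}$, we get $\|g\|_1=2g(S)-g([n])\le2f(S)-f(\emptyset)-f([n])\le2$.

Finally, $Y$ and $X$ disagree on $i$ with probability $x_i$ or $1-x_i$, and both are at least $x_i(1-x_i)$. $\square$

### A.2. Proof of Lemma 4.2

Lemma 4.1 gives $\sum_t\Pr[X_t\ne X^*]\ge Q/2$, so (1) gives $\Delta Q\le2R_T+4C\le6\max\{R_T,C\}$. Either $R_T\le2A$, or

$$R_T\le2BQ^\alpha\le2B\big(6\max\{R_T,C\}/\Delta\big)^\alpha.$$

If the maximum is $C$, this is the third term of the claim. Otherwise, solving for $R_T$ gives the second. $\square$

### A.3. Proof of Theorem 4.8

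For a fixed element, put $G_t=\sum_{\tau<t}\ell_\tau$. Any positive $a_t,b_t$ with $b_t-a_t=G_t$ satisfy (2) if we define $d_t=a_{t+1}-a_t+\ell_tx_t$. Then (3) holds, since it requires neither (4) nor $d_t\ge0$.

**Full information.** Ito's algorithm plays $Y_t$, with $\ell_t=g_t$ and $x_t=1/(1+e^{G_t/\lambda_t})$. Its rates satisfy $\lambda_1=2$ and

$$\delta_t:=\lambda_{t+1}-\lambda_t=\frac{\lambda_t\nu_t(g_t/\lambda_t)}{\log2},\qquad\nu_t(y)=\log(1-x_t+x_te^y)-x_ty.$$

We have $\nu_t(0)=\nu_t'(0)=0$. For $|y|\le1/2$, the second derivative $w_te^y/(1-x_t+x_te^y)^2$ lies in $[w_t/2,2w_t]$. Thus $w_ty^2/4\le\nu_t(y)\le w_ty^2$ on that range.

Let $\Phi(G,\lambda)=\lambda\log(1+e^{-G/\lambda})$, and take $a_t=\Phi(G_t,\lambda_t)$ and $b_t=\Phi(-G_t,\lambda_t)$. The derivative $\partial_\lambda\Phi$ is the binary entropy of $1/(1+e^{G/\lambda})$, so it is at most $\log2$. Changing first $G$ and then $\lambda$ gives

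$$d_t\le\lambda_t\nu_t(-g_t/\lambda_t)+\delta_t\log2\le5\delta_t\log2.$$

Also $\lambda_{t+1}^2-\lambda_t^2\le3\lambda_t\delta_t\le5w_tg_t^2$. Hence $\sum_td_t\le8(\sum_tw_tg_t^2)^{1/2}$. This replaces (7), and the rest of Section 4.2 applies with $a_1=2\log2$.

**Bandit feedback.** Put $v_{ti}=\min\{x_{ti},1-x_{ti}\}$ and $S_t=\sum_{\tau<t}\|v_\tau\|_2/(\sqrt n\log T)$. The algorithm is defined by

$$\frac1{x_{ti}}-\frac1{1-x_{ti}}=\frac{G_{ti}}{\lambda_t},\qquad\lambda_t=16n^2+S_t^{2/3},\qquad\gamma_t=\sqrt{\frac n{\lambda_t}}\,\|v_t\|_2\le\frac18.$$

With probability $\gamma_t$ it explores, playing one of the $n+1$ initial segments uniformly at random. With $\pi_t$ denoting the conditional law of $X_t$, its unbiased estimate is

$$\ell_{ti}=\frac{f_t(X_t)}{\pi_t(X_t)}\big(\mathbf 1[X_t=P_{ti}\cup\{i\}]-\mathbf 1[X_t=P_{ti}]\big).$$

Thus $|\ell_{ti}|\le2n/\gamma_t$, $\mathbf E[\ell_{ti}^2\mid\mathcal H_t]\le4n/\gamma_t$ and $\mathbf E|\ell_{ti}|\le2$. We claim that

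$$R_T=O\big(n^3\log T+n(Q^2\log T)^{1/3}\big).\tag{10}$$

We may assume $T\ge n^3$, since $R_T\le T$.

Take $a_t=\lambda_t/(1-x_t)$ and $b_t=\lambda_t/x_t$, so that $a_1=32n^2$. Then (4) and (5) hold with $z_t=\ell_tw_t/\lambda_t$. The bounds on $\ell_{ti}$ give

$$|z_{ti}|\le2\sqrt{n/\lambda_t}\le1/2,\qquad\sum_i\mathbf E[\lambda_tz_{ti}^2\mid\mathcal H_t]\le4\gamma_t.$$

Let $M_t=\log(a_tb_t)\ge0$. By (5), concavity of the logarithm and $1/a_{t+1}+1/b_{t+1}=1/\lambda_{t+1}$,

$$M_t+\log(1-z_t^2)=\log(a_{t+1}-d_t)+\log(b_{t+1}-d_t)\le M_{t+1}-d_t/\lambda_{t+1}.$$

Since $0\le S_{t+1}-S_t\le1$, we have $\lambda_t\le\lambda_{t+1}\le2\lambda_t$. So $d_t\le\lambda_{t+1}M_{t+1}-\lambda_tM_t+4\lambda_tz_t^2$, and (3) gives

$$R_T\le32n^3+\sum_i\mathbf E[\lambda_{T+1}M_{T+1,i}]+17\,\mathbf E\sum_t\gamma_t.$$

At time $T+1$, the smaller balance is at most $2\lambda$, and $\lambda\le17T$. Using $\log y\le\log(\lambda T)+y/(\lambda T)$, we obtain

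$$\lambda M\le2\lambda\log(2\lambda+|G|)\le2\lambda\log(17T^2)+(4\lambda+2|G|)/T.$$

As $\mathbf E|G|\le2T$, this has expectation $O(\log T\cdot\mathbf E\lambda_{T+1})$. Next, $\lambda_t\ge S_{t+1}^{2/3}$ gives

$$\sum_t\gamma_t\le n\log T\sum_t\frac{S_{t+1}-S_t}{S_{t+1}^{1/3}}\le\tfrac32\,nS_{T+1}^{2/3}\log T.$$

Finally, $v_{ti}\le2w_{ti}$ gives $\mathbf ES_{T+1}\le2Q/\log T$, and Jensen's inequality yields (10).

Lemma 4.2 now gives the two gap-dependent bounds. The adversarial bound follows from (10), $Q\le T$, $R_T\le T$ and $\min\{T,n^3\log T\}\le nT^{2/3}(\log T)^{1/3}$. $\square$
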